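# The Worst-Case Price of Synchronization for Large Margin Structured Learning with Black-Box Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

In synchronous minibatch training of perceptron and MIRA, processors wait at a barrier for the slowest decode. Zhao and Huang (2013) left open whether removing the barrier is worthwhile. We determine the largest possible gain in a model where the decoder is a black box, a call takes between 1 and $L$ time units and cannot be suspended, and everything else is free. As the number of processors grows, the worst-case gain in the time to separate the training data tends to exactly

$$G(L)=\lfloor\log_2L\rfloor+L/2^{\lfloor\log_2L\rfloor}.$$

Every asynchronous learner can be replayed synchronously with slowdown at most $G(L)$. Conversely, we construct separable datasets on which asynchronous perceptron and MIRA are $(1-\varepsilon)G(L)$ times faster than *every* synchronous learner. That learner may be randomized, use any update rule, and make local updates between barriers. With $p$ processors the worst-case gain is $\Theta(\min\{p,\log 2L\})$.

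## 1 Introduction

Online structured learners such as the perceptron (Collins, 2002) and MIRA (McDonald et al., 2005) spend most of their time decoding, so it is natural to decode several sentences at once. Sentences differ greatly in length, however, and calls that start together do not finish together.

There are two standard responses. A *synchronous* learner accepts the waiting and exchanges results only at barriers. Examples are iterative parameter mixing (IPM; McDonald et al., 2010) and the minibatch method of Zhao and Huang (2013), which reduces the waiting by load-balancing. An *asynchronous* learner applies each result as soon as it arrives (Gimpel et al., 2010; Chiang, 2012), but is harder to implement. Zhao and Huang (2013, Section 6) leave open whether this effort pays off for large-margin learning.

Measuring idle time does not settle the question. A synchronous learner might regroup the sentences, decode short ones more often, or use a stronger update rule that makes long decodes unnecessary. We therefore ask how much of the cost of barriers survives *all* such improvements.

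We treat the decoder as a black box whose calls cannot be suspended and take times in $[1,L]$, and we measure the time needed to separate the training set. The answer is the function $G(L)$ above. It equals $1+\log_2L$ at powers of two and is linear in between, so that $G(1)=1$, $G(8)=4$ and $G(100)=7.5625$.

Our contributions are as follows.

- We show that synchronous rounds of varying durations reproduce any asynchronous run, on the same processors, with slowdown at most $G(L)$ (Section 3). The dyadic idea behind this comes from scheduling; the point here is the exact constant.
- We construct separable datasets on which asynchronous perceptron and MIRA converge by time $T$ (Section 4). A fixed timetable needs $O(\varepsilon^{-4}\log 2L)$ processors. With more processors and random launch times, it suffices to draw sentences uniformly at random.
- Our main result is that on these datasets every synchronous learner succeeds by time $(1-\varepsilon)G(L)T$ with probability at most $\varepsilon$ (Section 5). It may have any prescribed number $P$ of processors; the feature dimension grows polynomially with $P$.

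## 2 Parallel Learning: Synchronous and Asynchronous

Each sentence $x$, with gold label $y$, has a finite list $V(x)$ of update vectors $\mathbf\Phi(x,y)-\mathbf\Phi(x,z)$, one for each wrong label $z$. We call $\mathbf w\cdot\mathbf v$ the *score* of $\mathbf v$. The call FINDCONSTRAINTS$(x,\mathbf w)$ finds the entry of lowest score, breaking ties by list order. It returns that entry if the score is at most 0, and returns nothing otherwise.

A vector $\mathbf w$ **separates** the data if all scores are positive. As usual, $R$ is the largest norm of an update vector and $\delta$ is the best margin of a unit vector.

A call on $x$ occupies one processor for a known time $t(x)\in[1,L]$. Learners see the lists only through these calls. They may be randomized, and all their other computation and communication is free.

An **asynchronous learner** may start any call on a free processor, using all answers obtained so far. Algorithm 1 shows the two instances we need. The MIRA step is the 1-best step for 0/1 loss. When events are simultaneous, writes precede reads.

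---
**Algorithm 1** Asynchronous Perceptron and MIRA.

Shared: $\mathbf w\leftarrow\mathbf 0$. Each processor repeats:

1. Pick a sentence $x$ and read $\hat{\mathbf w}\leftarrow\mathbf w$.
2. $\mathbf v\leftarrow$ FINDCONSTRAINTS$(x,\hat{\mathbf w})$. ▷ takes time $t(x)$
3. If $\mathbf v$ is returned, set $\mathbf w\leftarrow\mathbf w+\beta\mathbf v$, where $\beta=1$ (perceptron) or $\beta=(1-\hat{\mathbf w}\cdot\mathbf v)/\|\mathbf v\|^2$ (MIRA).
---

A **synchronous learner** works in rounds. Within a round, each processor makes a sequence of calls. It chooses their sentences and weight vectors from the random seed, the answers of earlier rounds, and its own answers in this round. The round ends with a barrier, whose time may depend on all answers obtained so far. Calls unfinished at the barrier are lost, and the output is computed after the last barrier.

We may assume that each round lasts at least 1, since a shorter round finishes no call. This class contains IPM and minibatch learning with any batch sizes, load-balancing and update rule.

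Throughout, $h=\lfloor\log_2L\rfloor$ and $G=G(L)=h+L/2^h$.

## 3 Ruler Minibatch

For a positive integer $j$, let $2^i$ be the largest power of two dividing $j$, and put

$$b_j=\min\{L,2^{i+1}\}.$$

This is the ruler sequence $2,4,2,8,2,4,2,16,\dots$, capped at $L$. Algorithm 2 uses it as the sequence of round durations.

---
**Algorithm 2** Ruler Minibatch.

Input: an asynchronous learner $A$ and its random seed. For $j=1,2,\dots$:

1. Replay $A$ over the time interval $[0,j)$ from the stored answers. If $A$ has halted, return its output.
2. In parallel, run from scratch every call that $A$ has started and that has no stored answer.
3. After time $b_j$, store the answers of the finished calls. ▷ barrier
---

### 3.1 Slowdown of Ruler Minibatch

**Lemma 1.** *(i) Every interval $(s,s+t]$ with $s\ge0$ and $t\in[1,L]$ contains an integer $j$ with $b_j\ge t$. (ii) For every $X\ge0$, we have $\sum_{1\le j\le X}b_j\le GX$.*

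*Proof.* If $2^i\le t<2^{i+1}$, the interval contains a positive multiple $j$ of $2^i$, and $b_j\ge\min\{L,2^{i+1}\}\ge t$. For (ii), write

$$b_j=1+\sum_{i=0}^{h-1}2^i\,\mathbb 1[2^i\mid j]+(L-2^h)\,\mathbb 1[2^h\mid j].$$

At most $X/2^i$ of the integers in question are multiples of $2^i$. The sum is therefore at most $X(1+h+L/2^h-1)=GX$. □

**Theorem 1.** *Suppose $A$ uses $p$ processors and, for a given dataset and seed, halts at time $T$. Then Algorithm 2 returns the same output by time $GT$, using $p$ processors and at most one call per processor in each round.*

*Proof.* We show by induction that, before round $j$, every call of $A$ that ends before time $j$ has a stored answer. This makes the replay over $[0,j)$ possible. It also leaves at most one unanswered call per processor.

No call ends before time 1. Now take a call that runs from $s$ to $s+t<j+1$. Lemma 1(i) gives an integer $j'\le j$ with $s<j'$ and $b_{j'}\ge t$, so its answer is stored in round $j'$ at the latest.

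The output is therefore known after round $\lfloor T\rfloor$, and Lemma 1(ii) bounds the time. □

### 3.2 Optimality of the Ruler

A **cover** of an interval $I$ is a finite collection of points with nonnegative weights such that every closed subinterval of $I$ of length $t\in[1,L]$ contains a point of weight at least $t$. Lemma 1 gives a cover of weight at most $G$ per unit length. This rate cannot be improved.

**Lemma 2.** *Every cover of an interval of length $X$ has total weight at least $GX-L$.*

*Proof.* Let $F$ be the continuous piecewise linear function that vanishes on $[0,1]$, interpolates $F(2^i)=i2^i$ for $0\le i\le h$, and has slope $G$ beyond $2^h$. Its slope on $[2^i,2^{i+1}]$ is $i+2$ for $i<h$, and $G\ge h+1$, so $F$ is convex. Its last piece is $GX-L$. Hence $F(X)\ge GX-L$ for all $X\geq 0$.

The function $F(X)-2F(X/2)$ is linear between consecutive powers of two. It equals 0 at $X=1$, equals $2^i$ at $X=2^i$ for $1\le i\le h$, and equals $L$ for all $X\ge2^{h+1}$. Therefore

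$$F(X)\le\min\{X,L\}+2F(X/2).\tag{1}$$

We show that a cover of an open interval of length $X$ has weight at least $F(X)$, by induction on the number of points inside the interval. This is trivial if $X\le1$.

If $X>1$, there are closed subintervals of every length $t\in[1,L]$ with $t<X$. So the heaviest point inside has weight at least $\min\{X,L\}$. It splits the interval into two covered open intervals, of lengths $X_1+X_2=X$, each with fewer points. Thus

$$\begin{aligned}
\text{weight}&\ge\min\{X,L\}+F(X_1)+F(X_2)&&\text{(by induction)}\\
&\ge\min\{X,L\}+2F(X/2)&&\text{(convexity)}\\
&\ge F(X).&&\text{(Eq. 1)}\qquad\square
\end{aligned}$$

Lemma 2 says nothing yet about learning, because a learner need not imitate an asynchronous run. The next two sections construct data on which every successful synchronous learner must produce a cover.

## 4 Hard Datasets

We attach a group of hidden features to each of many time intervals. One decode of the right sentence reveals a whole group, but only after the groups of all earlier intervals are known. Other sentences reveal the group one feature at a time, which is too slow to help.

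### 4.1 Construction

Fix $L\ge1$, $0<\varepsilon<1$, a time $T\ge36L/\varepsilon$, and a number $P\geq 1$ of synchronous processors. Put

$$q=\lceil8/\varepsilon\rceil,\quad\lambda=1+1/q,\quad H=T/\lambda^2,\quad K=\lceil GT\rceil+1,\quad W=12q^2,\quad W'=W\lceil G\rceil.$$

Then $T\ge4qL$ and $H\ge3qL$.

**Sentences and jobs.** The decoding times are $\min\{L,\lambda^j\}$ for $0\le j\le\lceil\log_\lambda L\rceil$. For each such time $t$ and each offset $o\in\{0,1/q,\dots,(q-1)/q\}$, the *timetable* $(t,o)$ consists of those intervals

$$[(i+o)t,\ (i+o+1)t],\qquad i=0,1,2,\dots,$$

that lie in $[0,H]$. We create $W$ sentences with decoding time $t$ for each timetable $(t,o)$, except that timetable $(1,0)$ gets $W'$ sentences. Since $\lambda^q\ge2$, the number of sentences is

$$n\le Wq(q\log_2L+2)+W'=O(\varepsilon^{-4}\log2L).$$

A **job** $a$ is a sentence together with an interval $[s(a),f(a)]$ of its timetable. There are at most $nH$ jobs. Jobs with the same interval are **twins**. Each class of twins has at least $W$ members.

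**Keys and items.** Each job $a$ has $K$ **keys** $(a,1),\dots,(a,K)$. Each key $(a,c)$ gives rise to two **items**:

| item | support | stamp |
|---|---|---|
| key item $(a,c)$ | $\{(a,c)\}$ | $f(a)$ |
| hint $(a,c)$ | $\{(a,c),\dots,(a,K)\}$ | $s(a)$ |

Sort the items by stamp. At equal stamps, put key items before hints, then sort by job, then by $c$. This gives each item a **rank** $r\in\{1,\dots,N\}$, where $N\le2KnT$. A key has the rank and stamp of its key item.

**Update vectors.** Set

$$p_0=\lceil nq(L+1)\ln(nT/\varepsilon)\rceil,\qquad U=\lceil p_0T\rceil,\qquad\eta=\frac1{8UNK},$$

$$\tau=\frac{\eta}{4\sqrt K},\qquad d=\left\lceil\left(\frac{4PK^2N}{\varepsilon\tau}\right)^2\right\rceil.$$

The feature space has orthonormal basis $\mathbf e_0,\dots,\mathbf e_d$. The only hidden part of the dataset is an injection $\pi$ from keys to $\{1,\dots,d\}$. For the item of rank $r$, let $\mathbf g_r$ be the sum of $\mathbf e_{\pi(\kappa)}$ over the keys $\kappa$ in its support, scaled to unit length. Its update vector is

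$$\mathbf v_r=\mathbf g_r-(N+1-r)\,\eta\,\mathbf e_0.$$

In the dataset $D_\pi$, the list $V(x)$ contains, in this order:

1. the vector $\mathbf e_0$;
2. the **guards** $\mathbf e_0+d^{-1/2}\sum_{j=1}^d\pm\mathbf e_j$, for all choices of signs;
3. in rank order, all key items and the hints of the jobs of $x$.

These lists are realized by giving the gold label the feature vector $\mathbf 0$ and the wrong labels the vectors $-\mathbf v$. The lowest guard score is $w_0-\nu(\mathbf w)$, where

$$\nu(\mathbf w)=d^{-1/2}\textstyle\sum_{j=1}^d|w_j|.$$

**Margin.** Let $\mathbf u=2\mathbf e_0+\sum_\kappa\mathbf e_{\pi(\kappa)}$. It gives $\mathbf e_0$ and every guard a score of at least $2-N/\sqrt d\ge1$. It gives every item a score of at least $1-2N\eta\ge1/2$. Since $\|\mathbf u\|^2\le N+4$ and $R^2\le2$, every $D_\pi$ is separable, with

$$R^2/\delta^2\le8(N+4)=O(nGT^2).$$

This bound does not depend on $P$. The dimension $d$ is polynomial in $P$, $T$ and $1/\varepsilon$.

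### 4.2 Convergence of Asynchronous Perceptron and MIRA

**Theorem 2.** *Run Algorithm 1, with either step size, on any $D_\pi$.*

*(a) With $n$ processors and a fixed timetable independent of $\pi$, the weights at time $T$ separate $D_\pi$.*

*(b) Suppose $p_0$ processors are launched at independent uniform times in $[0,L+1]$, and each decodes independent uniformly random sentences without pausing. Then the weights at time $T$ separate $D_\pi$ with probability at least $1-\varepsilon$.*

*Proof.* In both cases at most $U$ updates occur by time $T$. Call a key *lit* if its coordinate has positive weight, and call a job lit if all its keys are. Call an item *dark* if its support has no lit key.

1. **What the decoder returns.** A call at $\mathbf w=\mathbf 0$ returns $\mathbf e_0$, with $\beta=1$, so this is the first update. We claim that every update adds $\mathbf e_0$ or an item, with $\beta\in[1/2,2]$.

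   Suppose this holds so far, and at least one update has occurred. Then $w_1,\dots,w_d$ are nonnegative, each positive one is at least $1/(2\sqrt K)$, and

   $$\tfrac14\le1-2UN\eta\le w_0\le2U,\qquad\nu(\mathbf w)\le2U\sqrt{K/d}<\tfrac14.$$

   So $\mathbf e_0$ and the guards have positive scores. An item that is not dark has score at least $1/(2K)-2UN\eta=1/(4K)$. A dark item has score $-(N+1-r)\eta w_0\in[-1/4,0)$.

   The decoder therefore returns the lowest-ranked dark item of its list, if there is one. Since $1\le\|\mathbf v_r\|^2\le2$, the MIRA step lies in $[1/2,2]$, which proves the claim. In particular, lit keys stay lit, and $\mathbf w$ separates the data once all jobs are lit.

2. **A hint lights its whole job.** We show by induction that the lit keys of each job form an initial segment. If key item $(a,c)$ is returned, all earlier keys were lit. If hint $(a,c)$ is returned with $c>1$, it was dark and hint $(a,c-1)$ was not. So key $(a,c-1)$ was lit, and hence so were all earlier keys of $a$. Both kinds of update preserve the property, and adding a returned hint lights all of $a$.

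3. **Progress.** Suppose a call on the sentence of $a$ starts after the first update, at a time when all jobs $a'$ with $f(a')\le s(a)$ are lit. Every item that precedes the hints of $a$ in this sentence's list belongs to such a job. So either $a$ is already lit, or the call returns a hint of $a$. In both cases $a$ is lit when the call ends.

For (a), give each sentence its own processor. One sentence of decoding time 1 is decoded at time 0. Then, for each job $a$, its sentence is decoded at time $1+s(a)$. By step 3 and induction on $s(a)$, job $a$ is lit by time $1+f(a)\le1+H\le T$.

For (b), the first update occurs by time $T_0=2L+1$. Put $\theta_a=T_0+\lambda s(a)$. Suppose that, for every job $a$, some call on its sentence starts in $[\theta_a,\theta_a+1/q]$. Decoding times are at least 1, so that call ends by $T_0+\lambda f(a)$. By step 3 and induction, all jobs are then lit by time $T_0+\lambda H\le(1+2/q)H\le T$.

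It remains to bound the probability that some window is missed. Fix $a$ and one processor. Add up the decoding times of that processor's sentences until the sum $Y$ first reaches $\theta_a-L$, so that $0<\theta_a-Y\le L$. With probability $1/(q(L+1))$, the launch time lies in $[\theta_a-Y,\theta_a-Y+1/q]$. Independently, the next sentence is that of $a$ with probability $1/n$. Hence all processors miss the window with probability at most

$$\exp\bigl(-p_0/(nq(L+1))\bigr)\le\varepsilon/(nT).$$

A union bound over the jobs finishes the proof. □

## 5 Lower Bound for Synchronous Learning

**Theorem 3.** *Let $\pi$ be a uniformly random injection. Any synchronous learner with $P$ processors outputs a separator of $D_\pi$ by time $B=(1-\varepsilon)GT$ with probability at most $\varepsilon$. This holds even if the learner knows the whole construction except $\pi$.*

The proof has two parts. Section 5.1 replaces the decoder by an idealized one that reveals keys according to fixed rules. Section 5.2 shows that these rules cannot reveal all keys by time $B$.

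### 5.1 What a Call Reveals

In the **ideal run**, each processor is assigned a set $S$ of *known* keys, initially empty. The *first missing key* is the lowest-ranked key outside $S$. Its stamp is the **frontier** $\varphi(S)$; if no key is missing, we set $\varphi(S)=H$. A job is **complete** if all its keys are in $S$.

A finished call on $x$ enlarges $S$ to $S'$ by two rules:

- **(R1)** Add the first missing key, if any.
- **(R2)** Add all keys of every job $a$ of $x$ with $s(a)<\varphi(S)$.

The call is answered as usual, but after deleting from $V(x)$ the items whose support is not contained in $S'$. At a barrier we apply one more rule:

- **(R3)** Give every processor the union of all the sets, together with all keys of all twins of complete jobs.

The learner's program is unchanged; it simply receives the ideal answers.

Say that $\mathbf w$ is **blind** for $S$ if $|w_{\pi(\kappa)}|\le\tau\nu(\mathbf w)$ for every key $\kappa\notin S$.

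**Lemma 3.** *Let $S$ arise in the ideal run, and let $\mathbf w$ be blind for $S$. Then the ideal and true answers at $\mathbf w$ agree on every sentence. If some key is missing from $S$, then $\mathbf w$ does not separate $D_\pi$.*

*Proof.* If no key is missing, nothing is deleted. Otherwise let $r^*$ be the rank of the first missing key. Its key item is in every list, and by (R1) it is not deleted.

We claim that every deleted item has rank greater than $r^*$ and support disjoint from $S$. This is clear for key items. If a hint of $a$ is deleted, then $s(a)\ge\varphi(S)$ by (R2). So the hint and all keys of $a$ rank after $r^*$. Suppose one of these keys were in $S$. It could not have entered by (R1), since all lower-ranked keys would then be in $S$. So it entered together with all of $a$, and the hint would not be deleted. This proves the claim.

Write $\nu=\nu(\mathbf w)$. Blindness now gives $|\mathbf w\cdot\mathbf g_r|\le\sqrt K\tau\nu=\eta\nu/4$, both for deleted $r$ and for $r=r^*$. There are two cases.

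1. If $\nu\le2w_0$, then for every deleted $r$,

   $$\mathbf w\cdot\mathbf v_r-\mathbf w\cdot\mathbf v_{r^*}\ge\eta w_0-\eta\nu/2\ge0,$$

   and ties favor $r^*$. Moreover, $\mathbf w\cdot\mathbf v_{r^*}\le\eta\nu/4-\eta w_0\le0$.

2. If $\nu>2w_0$, some guard has score $w_0-\nu<-\nu/2\le0$. Every deleted item has score at least $-\eta\nu/4-N\eta\nu/2\ge-\nu/2$.

In both cases the true decoder does not select a deleted item, and some score is nonpositive. □

**Lemma 4.** *With probability at least $1-\varepsilon$, every vector used in a call or as the output, up to time $B$ of the ideal run, is blind for the set known at that point.*

*Proof.* By time $B$ at most $K$ rounds begin, and each processor starts at most $K$ calls in each of them. Fix a round, a processor and a position in its sequence of calls. Define that call by letting the processor continue as if the round did not end. Let $\mathbf w$ be its weight vector and $S$ the set known at its start.

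For a fixed seed, every injection that agrees with $\pi$ on $S$ produces the same preceding ideal answers, and hence the same $S$ and $\mathbf w$. So, conditionally on the seed, $S$ and $\pi|_S$, the vector $\mathbf w$ is fixed and each missing key has a coordinate that is uniform over at least $d-N\ge d/2$ choices.

At most $\sqrt d/\tau$ of the coordinates $j\ge 1$ satisfy $|w_j|>\tau\nu(\mathbf w)$. Hence $\mathbf w$ fails to be blind with probability at most $2N/(\tau\sqrt d)$. The same argument applies to the output. The total failure probability is at most

$$(PK^2+1)\cdot\frac{2N}{\tau\sqrt d}\le\varepsilon.\qquad\square$$

### 5.2 From Rounds to Covers

**Lemma 5.** *At every barrier up to time $B$ of the ideal run, some key is missing.*

*Proof.* Suppose all keys are known at a barrier at time $Z\le B$. We turn the rounds up to that barrier into a cover.

1. **Rule (R1) never completes a job.** A call whose first missing key is $(a,c)$ starts at time $c-1$ or later. Indeed, if $c>1$, then $(a,c-1)$ is known while $a$ is incomplete. That key was therefore added by (R1) in an earlier call, which lasted at least 1, and induction applies.

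   Since $K-1>B$, the last key of a job only ever enters together with the whole job. This has two consequences.

   First, a call completes at most one new job. Among the jobs of $x$ that start before the frontier, all but the latest also end before it, and so are already complete.

   Second, in each class of twins, the first job $a$ to become complete does so through (R2), in a call on its own sentence. Since $a$ was incomplete when that call started,

   $$s(a)<\varphi(S)\le f(a).\tag{2}$$

2. **Local updates move the frontier slowly.** Let round $i$ have duration $z_i$, so that $\sum_iz_i\le Z$. Let $\varphi_i$ be the frontier at its start. Let $\psi_i$ be the largest frontier at which one of its finished calls started, with $\psi_i=\varphi_i$ if there is none. Put $y_i=\psi_i-\varphi_i$. By (2), the interval of every job meets $[\varphi_i,\psi_i]$ for some round $i$ whose duration is at least the length of that interval.

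   We claim that

   $$y_i>0\quad\Longrightarrow\quad z_i\ge W\ \text{ and }\ z_i\ge W'(y_i-2).\tag{3}$$

   Consider the processor that reached frontier $\psi_i$. By then, all jobs ending before $\psi_i$ were complete in its set. At the start of the round, the job of the first missing key was incomplete, and by (R3) so were all its twins. They all end at $\varphi_i<\psi_i$. The processor completed them at most one per call, so $z_i\ge W$.

   By (2), all jobs with $s(a)\ge\varphi_i$ were also incomplete at the start of the round, because all earlier frontiers were at most $\varphi_i$. There are at least $y_i-2$ integers $j$ with $\varphi_i\le j$ and $j+1<\psi_i$. Each such interval $[j,j+1]$ carries $W'$ jobs, which gives the second bound.

3. **Placing the points.** For each round, place a point of weight $z_i$ at $\varphi_i$. If $y_i>0$, also place a point of weight $qy_i$ at $\psi_i$, and a point of weight $b_j$ at $\varphi_i+j$ for each integer $1\le j\le y_i$.

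   These extra points weigh at most $z_i/q$ in total. If $0<y_i<4$, they weigh at most $4q+8\le W/q\le z_i/q$. If $y_i\ge4$, then

   $$\begin{aligned}
   \text{extra weight}&\le(q+G)\,y_i&&\text{(Lemma 1)}\\
   &\le2(q+G)\,z_i/W'&&\text{(Eq. 3)}\\
   &\le z_i/q.&&(W'\ge12q^2G)
   \end{aligned}$$

   All the points together therefore weigh at most $\lambda Z$.

4. **Every job is near a heavy point.** For a job with interval $[s,s+t]$, we find a point of weight at least $t$ in $[s-t/q,\,s+t]$. Take a round $i$ with $z_i\ge t$ such that $[\varphi_i,\psi_i]$ meets the job's interval.

   If $\varphi_i\ge s-t/q$, use the point at $\varphi_i$. Otherwise $qy_i>t$, and if $\psi_i\le s+t$ we use the point at $\psi_i$. In the remaining case the job's interval lies inside $[\varphi_i,\psi_i]$, and Lemma 1(i) supplies one of the points $\varphi_i+j$.

5. **Rescaling.** Take any interval $[\alpha,\alpha+\lambda^3t]\subseteq[0,H]$ with $t\in[1,L]$. One of the decoding times $t'$ lies in $[t,\lambda t]$. Let $s$ be the least multiple of $t'/q$ with $s-t'/q\ge\alpha$. Then

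   $$s+t'<\alpha+(1+2/q)t'\le\alpha+\lambda^3t.$$

   So $[s,s+t']$ is the interval of a job, and by step 4 our interval contains a point of weight at least $t$. Dividing all positions by $\lambda^3$ thus gives a cover of $[0,H/\lambda^3]$.

Lemma 2 now gives $\lambda Z\ge GH/\lambda^3-L$. Hence

$$\begin{aligned}
Z&\ge GT/\lambda^6-L&&(H=T/\lambda^2)\\
&\ge(1-7/q)\,GT&&(\lambda^{-6}\ge1-6/q,\ \ L\le T/q)\\
&>B,&&(q\ge8/\varepsilon)
\end{aligned}$$

which is a contradiction. □

*Proof of Theorem 3.* Assume the event of Lemma 4. By Lemma 3 and induction over the calls, the true and ideal runs coincide up to time $B$. If the learner halts by then, some key is missing by Lemma 5. Its output is blind, so by Lemma 3 it is not a separator. □

Theorem 3 also holds for $k$-best decoding, for any fixed $k$. Repeat each entry of each list $k$ times consecutively, so that a $k$-best answer consists of copies of the 1-best answer.

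### 5.3 Synchronous vs. Asynchronous

Define the **price of synchronization** $\gamma(p,L)$ as the infimum of the numbers $c$ for which every asynchronous learner on $p$ processors has a synchronous counterpart on $p$ processors with the following property. On every dataset where the former always outputs a separator by time $T$, the latter does so by time $cT$ with probability at least $2/3$.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $L\ge1$ and $0<\varepsilon\le1/2$,*

$$(1-\varepsilon)\,G(L)\le\gamma(p,L)\le G(L)\qquad\text{whenever }p\ge C\varepsilon^{-4}\log_22L.$$

*For all $p$ and $L$, we have $\gamma(p,L)=\Theta(\min\{p,\log2L\})$.*

*Proof.* Theorem 1 gives $\gamma\le G$. Theorems 2(a) and 3, with $P=p$, give the lower bound whenever $p\ge n$.

We also have $\gamma\le p$, because one processor can execute the calls of an asynchronous run in the order in which they finish.

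For $p\ge16C$, apply the first statement with $\varepsilon=1/2$ and $L'=\min\{L,2^{p/(16C)-1}\}$. This gives $\gamma(p,L)\ge G(L')/2=\Omega(\min\{p,\log2L\})$.

For smaller $p$ it suffices that $\gamma\ge1$. Consider one sentence of decoding time 1, whose list is either $(\mathbf e_0)$ or $(-\mathbf e_0)$. One call solves both cases, and without a call no learner succeeds on both with probability $2/3$. □

## 6 Related Work and Discussions

The closest result in learning is that of Begunov and Tyurin (2026), for smooth stochastic optimization on workers of different speeds. They show that synchronous SGD on the fastest workers is within a factor logarithmic in the number of workers of the optimal time complexity of Tyurin and Richtárik (2023), and that this method can lose the logarithm. Their comparison is between worst-case rates over a function class. In our setting the time depends on the example, the comparison holds dataset by dataset, and the lower bound covers all synchronous learners with an exact constant.

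In scheduling, Papp et al. (2023, Proposition 5) show that barriers can lengthen the optimal schedule of a weighted task graph by a factor approaching 2. Logarithmic guarantees from cutting a schedule at recursively chosen times appear in Augustine et al. (2009). The dyadic batches of Perotin et al. (2025) give a guarantee logarithmic in the ratio of task lengths. The order $O(\log 2L)$ in Theorem 1 should be credited to this line of work.

Ruler-like time limits go back to Luby et al. (1993). Covering intervals by weighted points is a form of the batching problem of Finke et al. (2008), and the recursion in Lemma 2 adapts the classical bound on the external path length of a binary tree. All this scheduling work takes the tasks as given. Theorem 3 must also show that a learner cannot avoid them by choosing other weights or other sentences.

Hiding random directions behind rank-dependent offsets is due to Nemirovski (1994); see also Woodworth et al. (2018). Carmon et al. (2021) and Kornowski and Shamir (2024) prove oracle lower bounds for minimizing a maximum of losses and for linear separation. These two works charge the same for every call, a case in which barriers cost nothing, since $G(1)=1$. The additional device here is the pairing of hints with single keys. It makes a short sentence depend on a long one without letting the short sentence do the long one's work.

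Algorithm 2 may give different processors different weight vectors, whereas Zhao and Huang (2013) decode a whole minibatch with one. On our datasets one vector is enough. After the initial call, assign each job to a round by Lemma 1(i), decode each round with the current weights, and sum the perceptron updates. Step 3 in the proof of Theorem 2 shows that this separates the data by time $1+GH$. So the lower bound is nearly attained by a minibatch perceptron whose batches follow the ruler.

## 7 Conclusions and Future Work

For black-box decoders with times in $[1,L]$, asynchrony can speed up large-margin training by a factor approaching $G(L)$ over the best synchronous learner, and never by more. Perceptron and MIRA already achieve this factor. On the datasets constructed here, no choice of minibatches, load-balancing, parameter mixing or update rule removes it.

The result is a worst-case statement about separating the training set. The decoding times are part of the oracle model, the datasets are artificial, and the costs of communication and of the MIRA quadratic program are ignored. It remains open to find $\gamma(p,L)$ exactly for small $p$, and to determine how much of the gap appears on treebank data.
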